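# A short proof of the approximation guarantee for motif-oriented influence maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

*Motif-oriented influence maximization* asks for $k$ seeds, in a graph with $n$ nodes and $m$ edges, that activate the largest expected weight of $h$ given strongly connected groups. Zhou, Cao, Liao and Mao stated an approximation ratio of $\tau(1-1/e-\varepsilon)$ in expected time $O((k+l)(m+\eta)\log\eta/\varepsilon^2)$, where $\eta$ is the total group weight, $\tau$ depends on the edges inside the groups, and $l$ sets the confidence. We give a short proof of this ratio under the linear threshold and independent cascade models, changing only the rule that fixes the number of samples. Sampling stops as soon as one node has appeared a prescribed number of times, so the optimum is never estimated. The algorithm fails with probability at most $\delta$ and takes worst-case time $O(h+(m+n)(k\log n+\log(1/\delta))/\varepsilon^2)$. With $\delta=\eta^{-l}$, this is the stated time bound whenever $n\le\eta^{O(1)}$ and $n+h=O(m+\eta)$. We do not obtain that bound for larger $n$, and we show that there the stated guarantee is false for the original algorithm.

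## 1 Introduction

A viral marketing campaign gives a product to a few users and relies on their contacts to spread it. *Influence maximization (IM)* is the problem of choosing these users [2]. Sometimes the buyer is a group. Three flatmates, for example, may change their internet provider only when two of them have been persuaded. Zhou et al. [1] model such buyers as strongly connected subgraphs, called motifs, and study *motif-oriented influence maximization (MOIM)*.

Their main result is an algorithm with ratio $\tau(1-1/e-\varepsilon)$, confidence $1-2\eta^{-l}$ and expected time $O((k+l)(m+\eta)\log\eta/\varepsilon^2)$ [1, Theorem 3 and Lemmas 2–4]. They bound the objective between two multiples of a submodular function, which they maximize on random *reverse reachable (RR)* sets. Most of the work lies in deciding how many sets to draw. This takes an estimator for a lower bound on the optimum, an analysis of its accuracy and cost, and a uniform concentration bound. Several of these steps are delegated to [4].

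This paper removes that work. We draw RR sets until some node lies in $\Lambda$ of them, and then select seeds greedily. No node is visited more than $\Lambda$ times, which bounds the running time. The first seed covers $\Lambda$ sets, so a poor seed set can be returned only if a random walk with negative drift climbs to height $\varepsilon\Lambda/2$. One exponential moment shows that this is unlikely. The bounds on the objective follow by pausing the cascade when it first enters a motif.

One correction to the statement is needed. The sample size in [1] allows for $\binom{\eta}{k}$ seed sets, but there are $\binom nk$. Counting them correctly turns $k\log\eta$ into $k\log n$. Theorem 4 proves the corrected result under the linear threshold and independent cascade models, with the full ratio and confidence on every instance and with worst-case instead of expected time. It gives the printed time bound when $n\le\eta^{O(1)}$ and $n+h=O(m+\eta)$. Section 6 shows that the printed guarantee fails once $n$ exceeds a fixed power of $\eta$.

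## 2 Related work

*Node-level influence maximization.* Kempe et al. [2] proved the live-edge description of cascades that we use. Borgs et al. [3] introduced RR sets and sampled until a work budget ran out. Their analysis first controls the number of samples and then the estimation error. TIM [4] estimates a lower bound on the optimum, and IMM [5] refines this with martingales. Seddighin [6] and Zhang [7] recently removed the factor $k$ from the running time by more elaborate algorithms; we do not attempt this. The shortest earlier analysis we know is the version of [3] given in [6, Section 4]. It combines Bernstein's inequality with a separate lower bound on the number of samples, and guarantees success with probability $1/3$.

*Stopping rules.* Sampling until a count reaches a threshold is the method of Dagum et al. [8]. BCT [9] samples weighted roots and tests the coverage of successive greedy solutions against a threshold. Our rule is closest to SKIM [10], which searches until one node collects enough hits, selects that node, and resumes on the residual problem. We stop once and take all $k$ seeds from the same sample. The exponential bound for a stopped random walk is the classical argument of Lundberg and Wald (see [11]).

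*Group-level influence maximization.* Optimizing submodular bounds on a non-submodular objective is the sandwich strategy of Lu et al. [12], applied to groups by Zhu et al. [13]. The motif problem and the form of the bounds in Section 5.1 are due to [1].

Our analysis differs from those of [1, 3, 4, 6] in three ways. (a) It needs neither an estimate of the optimum nor a lower bound on the number of samples. (b) It compares a poor seed set directly with an optimal one, without showing that the influence of either is estimated accurately. (c) It bounds the time by counting visits to nodes, without computing the expected cost of a sample.

## 3 Problem definition

Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes, $m$ edges and edge weights $p(u,v)\in[0,1]$. Write $d(v)$ for the in-degree of $v$. A cascade from a seed set $S$ is a sequence of active sets $S=A_0\subseteq A_1\subseteq\cdots$ with union $A_\infty$.

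**Cascade models.**

- In the *linear threshold (LT)* model, $\sum_u p(u,v)\le1$ for each $v$, and the nodes have independent thresholds $\lambda_v$, uniform on $(0,1]$. A node $v\notin A_t$ joins $A_{t+1}$ if $\sum_{u\in A_t}p(u,v)\ge\lambda_v$.
- In the *independent cascade (IC)* model, each edge $(u,v)$ has an independent coin that succeeds with probability $p(u,v)$. If $u$ first becomes active at time $t$ and the coin succeeds, then $v\in A_{t+1}$.

**Definition 1 (Motif).** A motif is a nonempty node set that induces a strongly connected subgraph. We are given motifs $g_1,\dots,g_h$, which may overlap, with integer thresholds $1\le r_i\le|g_i|$ and weights $w_i\ge0$. Put $\eta=\sum_iw_i$ and assume $\eta>0$.

**Problem Definition 1 (MOIM).** Given $1\le k\le n$, find a set $S$ of $k$ nodes that maximizes
$$I(S)=\sum_i w_i\Pr\big[\,|A_\infty\cap g_i|\ge r_i\,\big].$$

The graph and the motifs are stored as lists. Arithmetic operations and uniform random draws take unit time.

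## 4 Complexity analysis of MOIM

Two observations from [1] explain why we optimize bounds on $I$. The later proofs do not use them.

**Theorem 1.** MOIM is NP-hard in both models.

*Proof.* Making every node a motif of weight 1 gives classical IM, which is NP-hard in both models [2]. □

**Theorem 2.** In general, $I$ is neither submodular nor supermodular.

*Proof.* Let $G$ consist of one motif $\{a,b\}$ of weight 1 and threshold 2, with both edges of weight $p$. Then $I(\{a\})+I(\{b\})=2p$ and $I(\emptyset)+I(\{a,b\})=1$. Submodularity fails for $p<1/2$, and supermodularity fails for $p>1/2$. □

## 5 The proposed solution

### 5.1 The upper and lower bounds of the objective function

By strong connectivity, every $v\in g_i$ is the root of an outward-directed tree $T$ with $r_i$ nodes inside $g_i$. Maximizing over these trees, define
$$\tau_i=\min_{v\in g_i}\ \max_{T\text{ rooted at }v}\ \prod_{(u,x)\text{ an edge of }T}p(u,x),\qquad \tau=\min_i\tau_i .$$
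The constants in [1] minimize over the trees as well. Ours are therefore at least as large, and the results below also hold with theirs. Set
$$\bar f(S)=\sum_iw_i\Pr[A_\infty\cap g_i\ne\emptyset],\qquad \underline f(S)=\sum_i\tau_iw_i\Pr[A_\infty\cap g_i\ne\emptyset].$$

**Theorem 3 (Upper and lower bounds).** In the LT and IC models, every $S$ satisfies
$$\tau\bar f(S)\le\underline f(S)\le I(S)\le\bar f(S).$$

*Proof.* The outer inequalities are immediate. For the middle one, condition on any history $A_0,\dots,A_t$ of positive probability in which $A_t$ is the first set to meet $g_i$. It suffices to show that $r_i$ nodes of $g_i$ become active with conditional probability at least $\tau_i$.

Fix a tree $T$ as above, rooted in $A_t\cap g_i$, whose product is at least $\tau_i$. For each node $x$ of $T$ outside $A_t$, with parent $u$, define an event $B_x$ as follows.

- *IC.* Let $B_x$ be the event that the coin of $(u,x)$ succeeds. No coin on an edge out of a node of $g_i$ has been used yet. So these events are independent and have probability $p(u,x)$.
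- *LT.* Let $a_x=\sum_{y\in A_{t-1}}p(y,x)$, with $A_{-1}=\emptyset$, and let $B_x$ be the event $\lambda_x\le a_x+p(u,x)$. The history confines each threshold to an interval separately, so the $\lambda_x$ are independent and uniform on $(a_x,1]$. Since $u\notin A_{t-1}$, we have $a_x+p(u,x)\le1$. Hence $B_x$ has probability $p(u,x)/(1-a_x)\ge p(u,x)$.

In both models, all the $B_x$ occur with probability at least $\tau_i$. On $B_x$, the node $x$ becomes active if its parent does. So, by induction from the root, all $r_i$ nodes of $T$ become active. □

### 5.2 The proposed algorithm

**Node selection based on RR sets.** Kempe et al. [2] showed that $A_\infty$ is distributed as the set reachable from $S$ in a random subgraph of $G$. In the IC model, each edge $(u,v)$ is kept independently with probability $p(u,v)$. In the LT model, each node $v$ independently keeps at most one incoming edge, choosing $(u,v)$ with probability $p(u,v)$.

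To draw an RR set $R$, choose $i$ with probability $w_i/\eta$ and collect all nodes that reach $g_i$ in an independent copy of this subgraph. Then $R\supseteq g_i$ is nonempty, and
$$q(S):=\Pr[R\cap S\ne\emptyset]=\bar f(S)/\eta. \tag{1}$$
After $O(h)$ preprocessing, the index $i$ can be drawn in constant time [14]. A backward search from $g_i$, which samples the incoming edges of each node it visits, finds $R$ in time $O(\sum_{v\in R}(1+d(v)))$.

Write $\alpha=1-1/e$, and fix $0<\varepsilon<\alpha$ and $0<\delta<1$.

> **Algorithm 1.**
> 1. Set $\Lambda=\lceil 8\varepsilon^{-2}\ln(n^k/\delta)\rceil$.
> 2. Draw independent RR sets $R_1,R_2,\dots$ until some node lies in $\Lambda$ of them.
> 3. Start with $\hat S=\emptyset$. Repeat $k$ times: add a new node that lies in the most drawn sets disjoint from $\hat S$.
> 4. Return $\hat S$.

Let $\theta$ be the number of sets drawn, and let $C(S)$ be the number of them that meet $S$. For every set $O$ of $k$ nodes,
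$$C(\hat S)\ge\Lambda\qquad\text{and}\qquad C(\hat S)\ge\alpha\,C(O). \tag{2}$$
The first inequality holds because the first node chosen lies in $\Lambda$ sets. The second is the usual greedy bound [15]: at each step, some node of $O$ gains at least a $1/k$ fraction of the current gap $C(O)-C(\hat S)$, and $(1-1/k)^k\le1/e$.

**Lemma 1 (Time complexity).** On every run, $\theta\le n\Lambda$ and Algorithm 1 takes time $O(h+(m+n)\Lambda)$.

*Proof.* Every node lies in at most $\Lambda$ drawn sets. The sets are nonempty, so $\theta\le n\Lambda$, and the searches cost $O(\Lambda\sum_v(1+d(v)))=O((m+n)\Lambda)$. In step 3, keep for each node the list of sets containing it and the number of those still uncovered. Each set is covered at most once, so all updates cost $O(n\Lambda)$. Finding the $k$ maxima costs $O(nk)$, and $k\le\Lambda$. □

**Lemma 2 (Approximation confidence).** With probability at least $1-\delta$,
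$$\bar f(\hat S)\ge(\alpha-\varepsilon)\max_{|S|=k}\bar f(S).$$

*Proof.* Let $O$ maximize $q$ among sets of $k$ nodes. Fix a set $S$ of $k$ nodes with $q(S)<(\alpha-\varepsilon)q(O)$. There are at most $n^k$ such sets, so by (1) it suffices to show that $\Pr[\hat S=S]\le\delta/n^k$.

Regard $R_1,R_2,\dots$ as an infinite independent sequence, and put
$$Z_j=\mathbf 1[R_j\cap S\neq\emptyset]-\Big(\alpha-\frac\varepsilon2\Big)\mathbf 1[R_j\cap O\ne\emptyset].$$
Then $|Z_j|\le1$, $\ \mathbb EZ_j\le-\frac\varepsilon2q(O)$, and $\mathbb EZ_j^2\le q(S)+q(O)\le2q(O)$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb E\,e^{\varepsilon Z_j/4}\le1-\frac{\varepsilon^2}8q(O)+\frac{\varepsilon^2}8q(O)=1.$$
Thus $M_t=\exp\big(\frac\varepsilon4\sum_{j\le t}Z_j\big)$ is a supermartingale with $M_0=1$. As $\theta$ is a bounded stopping time, optional stopping gives $\mathbb EM_\theta\le1$.

If $\hat S=S$, then (2) gives
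$$\sum_{j\le\theta}Z_j=C(S)-\Big(\alpha-\frac\varepsilon2\Big)C(O)\ge\frac{\varepsilon}{2\alpha}C(S)\ge\frac{\varepsilon\Lambda}2,$$
so $M_\theta\ge e^{\varepsilon^2\Lambda/8}\ge n^k/\delta$. By Markov's inequality, this has probability at most $\delta/n^k$. □

**Theorem 4 (Approximation ratio).** In the LT and IC models, Algorithm 1 always runs in time
$$O\big(h+(m+n)(k\log n+\log(1/\delta))/\varepsilon^2\big),$$
and with probability at least $1-\delta$ it returns $k$ nodes with
$$I(\hat S)\ge\tau\,(1-1/e-\varepsilon)\max_{|S|=k}I(S).$$
In particular, suppose that $\eta\ge2$, $l>0$, $n\le\eta^{O(1)}$ and $n+h=O(m+\eta)$. Then $\delta=\eta^{-l}$ gives confidence $1-\eta^{-l}$ in time $O((k+l)(m+\eta)\log\eta/\varepsilon^2)$.

*Proof.* The time bounds follow from Lemma 1. Let $S^*$ maximize $I$. On the event of Lemma 2, Theorem 3 gives
$$I(\hat S)\ge\tau\bar f(\hat S)\ge\tau(\alpha-\varepsilon)\bar f(S^*)\ge\tau(\alpha-\varepsilon)I(S^*).\qquad\square$$

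**Remark 1.** The condition $n+h=O(m+\eta)$ only concerns the size of the input. Delete the isolated nodes that lie in no motif, so that $n\le2m+h$. The condition then holds for unit weights. It holds for arbitrary weights if $m$ includes the edges that [1] adds from each motif to its super node. The experiments in [1], with $\eta=2000$ and $n<\eta^2$, meet both conditions.

**Remark 2.** The improved variant in [1] also optimizes the lower bound $\underline f$. If the weights $\tau_iw_i$ are supplied and are not all zero, Lemmas 1 and 2 apply to them unchanged. The ratio is the same, because $I(\hat S)\ge\underline f(\hat S)\ge(\alpha-\varepsilon)\underline f(S^*)\ge\tau(\alpha-\varepsilon)I(S^*)$.

## 6 A counterexample to the uncorrected statement

This section is not needed for Theorem 4. It shows why the statement in [1] must be corrected.

Take $k=l=1$ and $\varepsilon=0.1$. In round $i=1,\dots,\log_2\eta-1$, the algorithm of [1] draws a batch of RR sets. It computes their average $\kappa$ of $\frac1m\sum_{v\in R}d(v)$, and stops with $KPT=\eta\kappa/2$ as soon as $\kappa>2^{-i}$. It then draws
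$$\theta=820\,\eta\log(2\eta^2)/KPT$$
fresh RR sets and returns a node that lies in the most of them. The claimed probability of achieving ratio $\tau(1-1/e-0.1)$ is at least $1-2/\eta$.

**Theorem 5.** There is an absolute constant $c\geq 1$ with the following property. For all integers $\eta\ge16$ and $L\ge\eta^{c+1}$, there is an LT instance with unit motif weights, $\tau=1$ and $n=\eta+4L+1$ on which this algorithm achieves the claimed ratio with probability at most $2/\eta$.

*Proof.* Let $V_0$ consist of $\eta$ nodes, each a motif of weight 1 and threshold 1. Add layers $V_1,\dots,V_L$ of four nodes each, and one further node $z$. For $1\le j\le L$, draw an edge of weight $1/4$ from every node of $V_j$ to every node of $V_{j-1}$. Draw an edge of weight $1/2$ from $z$ to every node of $V_L$.

An RR set contains one independent uniform node from each of $V_0,\dots,V_L$, and contains $z$ with probability $1/2$. Hence $I(\{z\})=\eta/2$, while every other node has value at most $\eta/4$. Since $1/2<1-1/e-0.1$, only $z$ achieves the claimed ratio.

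Every RR set has $\sum_{v\in R}d(v)\ge4L$. Also $m\le21L$, whether or not edges to super nodes are counted. So $1/8<\kappa\le1$ in every round, the estimation stops by round 3, and $\eta/16\le KPT\le\eta/2$. It follows that $\log_2\eta\le\theta\le c\log_4\eta$ for an absolute constant $c$.

Condition on $\theta$. Independently for each of $V_1,\dots,V_L$, all $\theta$ sets share a node of that layer with probability $4^{1-\theta}\ge\eta^{-c}$. So some layer node lies in all the sets, except with probability at most $\exp(-L\eta^{-c})\le1/\eta$. The node $z$ lies in all of them with probability $2^{-\theta}\le1/\eta$. Thus $z$ is returned with probability at most $2/\eta$. □

## 7 Conclusion

Under the LT and IC models, the $\tau(1-1/e-\varepsilon)$ guarantee for MOIM follows from a first-entry argument, a count of node visits and one supermartingale. The running time is worst-case. It matches the bound stated in [1] when $n\le\eta^{O(1)}$ and $n+h=O(m+\eta)$, and in general it has $k\log n$ in place of $k\log\eta$. Theorem 5 refutes the unrestricted statement for the algorithm of [1]. We have not determined whether some other algorithm attains that time bound for all $n$.
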